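# Capped Kolm–Pollak Orderings and the Price of Non-Aggregation without a Poverty Line: Optimal Aggregation Rates for Regular Tolerance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakamoto (2025) reconciles ratio aggregation with minimal non-aggregation by dropping replication invariance and fixing a poverty line. This paper asks how much aggregation survives when non-aggregation must hold at every level of well-being. Suppose that a gain $\alpha$ of a worst-off person must outweigh a loss $b(\alpha)$ of each of any number of best-off persons, and that a fixed gain of a fixed share of the $n$ individuals must outweigh a loss $\delta_n$ of one person. Call $b$ regular if, for some $p>1$, $b(\alpha)/\alpha^p$ is nondecreasing up to a point beyond which $b$ is constant. For every regular $b$, I show that the largest $\delta_n$ consistent with transitivity, weak Pareto, and Pigou–Dalton transfer is of order $1/\kappa_n$, where $\kappa_n=\sup_\alpha \alpha^{-1}\ln(nb(\alpha)/\alpha)$. A new class of threshold-free orderings attains this rate. Under the same background axioms, I also find exactly which sequences $\delta_n$ are compatible with three forms of non-aggregation imposed at all levels. They must vanish faster than $1/\ln n$, faster than every power of $1/n$, and exponentially, respectively. Finally, given strong non-aggregation for one gain–loss pair, a modified geometric Gini ordering is the unique continuous rule that aggregates as much as possible.

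# 1. Introduction

This paper measures the conflict between the principles of aggregation and non-aggregation. Aggregation says that large gains of many people can justify a small loss of one person. Non-aggregation says that a large gain of one badly-off person outweighs tiny losses of better-off people, however many they are.

Fleurbaey and Tungodden (2010) showed that weak forms of the two principles are inconsistent under weak Pareto, Pigou–Dalton transfer, and replication invariance. Two escapes without replication invariance are known. One is rank discounting, as in their geometric Gini ordering and its generalizations (Zuber and Asheim 2012; Asheim and Zuber 2022). Sakamoto (2025) objects that rank discounting violates *ratio aggregation*: in a large population, a small loss of one person blocks large gains of a fixed share of society. The other escape is his own ordering, which combines average well-being with the total shortfall below a poverty line and satisfies both principles.

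That ordering, however, protects a person only if she is below the line. In Scanlon's (1998) example, the injured technician has a claim against the television audience because he is worse off and has far more at stake, whether or not he is poor. It is therefore natural to require non-aggregation at every level of well-being. Sakamoto shows that his threshold-free axiom, together with replication invariance and standard axioms, yields leximin. Without replication invariance the geometric Gini is available, but the loss it lets a fixed share of society outweigh is exponentially small in the population size. Can any transitive criterion do better, and by how much?

The answer depends on who is protected. If the worst-off are protected against the best-off, the exponential rate can be replaced by a polynomial or even a nearly logarithmic one. If everyone is protected against all who are better off, as in Sakamoto's strong non-aggregation, nothing improves on geometric rank discounting.

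The paper makes four contributions. First, for every regular *tolerance function*, which specifies the losses that count as tiny next to a given gain, I determine the optimal rate of aggregation (Proposition 3). This is the main result. For flat tolerance functions, defined below, I also obtain the asymptotic constant. Second, I introduce the *capped Kolm–Pollak orderings*, which attain this rate (Proposition 2). Third, I find the exact limit of aggregation under strong non-aggregation and use it to characterize a modified geometric Gini (Proposition 4). Fourth, when the tolerance function is left unspecified, I give necessary and sufficient conditions for compatibility (Proposition 5).

Several ingredients have precedents. Alternating non-aggregation with progressive transfers is the method behind the impossibility result of Fleurbaey and Tungodden, as presented in Sakamoto (2025, Proposition 2). The bounds resemble the calibration theorems of Rabin (2000) and Nebel and Stefánsson (2023), but they assume no functional form. The new orderings modify the exponential rule of Kolm (1976) and Pollak (1971) by a cap on relative weights, like the gain–loss bound of Bernardo and Ledoit (2000).

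# 2. Notation and Definitions

Let $N=\{1,\dots,n\}$ with $n>2$. A profile is a vector $u\in\mathbb R^n$, its increasing rearrangement is $u_{[1]}\le\dots\le u_{[n]}$, and $n*e$ is the profile in which everyone has $e$. Only profiles of the same size are compared. A *social quasi-ordering* $\succcurlyeq$ is reflexive and transitive on each $\mathbb R^n$. It is a *social ordering* if it is also complete there, and it is *continuous* if its upper and lower contour sets are closed. Write $x^+=\max\{x,0\}$.

**Anonymity.** If $v$ is a permutation of $u$, then $v\sim u$.

**Weak Pareto.** If $v_i>u_i$ for all $i$, then $v\succ u$.

**Strong Pareto.** If $v_i\ge u_i$ for all $i$ and $v\ne u$, then $v\succ u$.

**Pigou–Dalton Transfer.** If $u_i-\varepsilon=v_i\ge v_j=u_j+\varepsilon$ for some real $\varepsilon>0$ and all others are unaffected, then $v\succcurlyeq u$.

Call a quasi-ordering *admissible* if it satisfies weak Pareto and Pigou–Dalton transfer. Call an ordering *standard* if it is continuous and satisfies anonymity, strong Pareto, and Pigou–Dalton transfer. The impossibility results cover all admissible quasi-orderings, and the possibility results use standard orderings.

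In the next three conditions, $u,v\in\mathbb R^n$, $i\in N$, and $M\subseteq N\setminus\{i\}$ are arbitrary, subject to $v_h=u_h$ for all $h\notin M\cup\{i\}$. The parameters satisfy $\gamma,\delta>0$ and $\alpha>\beta>0$.

**Aggregation $\mathrm A(m,\gamma,\delta)$.** If $|M|\ge m$, $v_i\ge u_i-\delta$, and $v_j\ge u_j+\gamma$ for all $j\in M$, then $v\succcurlyeq u$.

**Minimal Non-Aggregation $\mathrm{MNA}(\alpha,\beta)$.** If $u_i=u_{[1]}$, $v_i\ge u_i+\alpha$, and every $j\in M$ has $u_j=u_{[n]}$ and $v_j=v_{[n]}\ge u_j-\beta$, then $v\succcurlyeq u$.

**Strong Non-Aggregation $\mathrm{SNA}(\alpha,\beta)$.** If $v_i=u_i+\alpha$ and $v_j=u_j-\beta>v_i$ for all $j\in M$, then $v\succcurlyeq u$.

In MNA the beneficiary is worst off *before* the change. Sakamoto's displayed definition has $v_i=v_{[1]}$, but the proofs of his Propositions 1–3 use the present reading. My impossibility results for MNA also need this reading. The possibility results hold under both.

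Throughout, fix $\lambda\in(0,1)$ and put $m_n=\lceil\lambda n\rceil$. The gain $\gamma$ is also fixed, except in Proposition 4.

**Ratio Aggregation with Losses $(\delta_n)$.** For every $n$, $\mathrm A(m_n,\gamma,\delta_n)$ holds on $\mathbb R^n$.

Sakamoto's ratio aggregation is the case of a constant sequence.

A non-aggregation condition holds *between $\theta_p$ and $\theta_r$* if it is required only when $v_i\le\theta_p$ and $u_j,v_j\ge\theta_r$ for all $j\in M$. Sakamoto's possibility theorem uses a single pair of thresholds. The following axioms remove that restriction. In each, $\beta\in(0,\alpha)$ must not depend on $n$.

**Minimal Non-Aggregation at All Thresholds.** $\forall\theta_r>\theta_p>0$, $\forall\alpha>0$, $\exists\beta$ such that $\mathrm{MNA}(\alpha,\beta)$ holds between $\theta_p$ and $\theta_r$.

**Threshold-Free Minimal Non-Aggregation.** $\forall\alpha>0$, $\exists\beta$ such that $\mathrm{MNA}(\alpha,\beta)$ holds.

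**Strong Non-Aggregation at All Thresholds.** $\forall\theta_r>\theta_p>0$, $\forall\alpha>0$, $\exists\beta$ such that $\mathrm{SNA}(\alpha,\beta)$ holds between $\theta_p$ and $\theta_r$.

**Strong Non-Aggregation (Sakamoto 2025).** $\forall\alpha>0$, $\exists\beta$ such that $\mathrm{SNA}(\alpha,\beta)$ holds.

A planner will usually want to specify which losses are tiny. A *tolerance function* is a nondecreasing $b:(0,\infty)\to[0,\infty)$ with $b(\alpha)<\alpha$.

**Minimal Non-Aggregation with Tolerance $b$.** $\mathrm{MNA}(\alpha,b(\alpha))$ holds whenever $b(\alpha)>0$.

The function $b$ is *regular* if there are $a>0$ and $p>1$ such that $b(\alpha)/\alpha^p$ is nondecreasing on $(0,a]$ and $b$ equals a constant $B>0$ on $[a,\infty)$. Thus tiny losses have an absolute bound, and they shrink more than proportionally with the gain. A regular $b$ is *flat* if, for every $p$, $b(\alpha)/\alpha^p$ is nondecreasing near zero.

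Let $\delta_n^*(b)$ be the supremum of the losses $\delta$ for which some admissible quasi-ordering on $\mathbb R^n$ satisfies both $\mathrm A(m_n,\gamma,\delta)$ and minimal non-aggregation with tolerance $b$. This number measures how much aggregation $b$ leaves room for.

# 3. Impossibility and Possibility Results

I begin with a bound that applies to every admissible quasi-ordering. Its proof uses two operations.

To *equalize* a group is to give each member the group's mean. This is a weak improvement. Indeed, one can transfer from a member above the mean to a member below it until one of them reaches the mean, and repeat finitely often.

For $x\le y$ and $0\le j<n$, let $\langle j,x,y\rangle$ be the profile in which persons $1,\dots,j$ (the *pool*) have $x$ and the rest (the *outsiders*) have $y$. Say that *release $(x^*,f,\beta)$ is available* if, whenever $j\ge1$ and $x\le x^*$,

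$$\langle j-1,x,y'\rangle\succcurlyeq\langle j,x,y\rangle\quad\text{for some } y' \text{ with } x\le y'\le\max\{y-\beta,f\}.$$

This release is available if $\mathrm{MNA}(\alpha,\beta)$ holds and $f\ge x^*+\alpha$. If $y>f$, raise person $j$ by $\alpha$, lower all outsiders to $\max\{y-\beta,f\}$, and equalize person $j$ with the outsiders. If $y\le f$, only equalize. The same argument works when $\mathrm{MNA}(\alpha,\beta)$ holds only between $x^*+\alpha$ and $f$.

**Lemma.** *Let an admissible quasi-ordering on $\mathbb R^n$ satisfy $\mathrm A(m,\gamma,\delta)$, and let release $(e,f,\beta)$ be available with $f\ge e$. Take integers $0\le J<K\le n-m$ and put $\gamma'=m\gamma/(n-K)\le\gamma$. If*

$$0<D\le\frac{\delta\beta}{\gamma'}\ln\frac{K+1}{J+1},$$

*then $\langle J,e-D,y\rangle\succcurlyeq n*e$ for some $y\le f+\gamma'$.*

Proof. Fix $\delta'\in(0,\delta]$. At pool size $j\le K$, let one pool member lose $\delta'$ and $m$ outsiders gain $\gamma$, and then equalize each of the two groups. This *aggregation step* is a weak improvement. It lowers $x$ by $\delta'/j$ and raises $y$ by at most $\gamma'$.

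Put $\sigma=\beta/\gamma'$ and $r_j=\lceil(j-J)\sigma\rceil-(j-J)\sigma\in[0,1)$. Then $t_j=\sigma+r_j-r_{j-1}$ is a nonnegative integer for $j>J$. Start from $\langle K,e,e\rangle=n*e$. For $j=K,K-1,\dots,J+1$, make $t_j$ aggregation steps followed by one release.

I claim that $y\le f+\gamma'(1-r_j)$ when the pool first has size $j$. This holds for $j=K$. If it holds for $j$, the aggregation steps leave $y\le f+\gamma'(1-r_{j-1})+\beta$, and the release gives the claim for $j-1$. Hence $y\le f+\gamma'$ at the end.

The pool has fallen by $\delta'\sum_{j=J+1}^K t_j/j$. Since $r_J=0$,

$$\sum_{j=J+1}^K\frac{t_j}{j}=\sigma\sum_{j=J+1}^K\frac1j+\frac{r_K}{K}+\sum_{j=J+1}^{K-1}r_j\Big(\frac1j-\frac1{j+1}\Big)\ge\sigma\ln\frac{K+1}{J+1}.$$

So some $\delta'\le\delta$ makes the fall exactly $D$. ∎

Each person who leaves the pool cancels some of the outsiders' gains, and a smaller pool sinks faster. If enough people remain in it at the end, they can pull everyone below the starting point.

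**Proposition 1.** *Let an admissible quasi-ordering on $\mathbb R^n$ satisfy $\mathrm A(m,\gamma,\delta)$ and minimal non-aggregation with tolerance $b$. For $0<\alpha\le a$ with $b(\alpha)>0$, put*

$$J(\alpha)=\Big\lceil\frac{2a+\gamma}{b(a)}\Big\rceil+\sum_{s\ge0:\ 2^s\alpha<a}\Big\lceil\frac{2^s\alpha}{b(2^s\alpha)}\Big\rceil .$$

*Then, for every integer $K$ with $1\le K\le n-m$,*

$$\delta\,\ln\frac{K+1}{J(\alpha)+1}\le\frac{\alpha}{b(a)}\cdot\frac{m\gamma}{n-K}.\tag{1}$$

Proof. Suppose that (1) fails. Then $J(\alpha)<K$, and the Lemma applies with release $(0,a,b(a))$ and some $D\in(\alpha,2\alpha]$. It gives $\langle J(\alpha),-D,y\rangle\succcurlyeq n*0$, with a gap $y+D\le3a+\gamma$ between the two groups.

For any $\alpha'\ge\alpha$, release $(-D,-D+\alpha',b(\alpha'))$ is available. It turns a gap $h$ into a gap of at most $\max\{h-b(\alpha'),\alpha'\}$. First use it $\lceil(2a+\gamma)/b(a)\rceil$ times with $\alpha'=a$, so that the gap is at most $a$. Then take the integers $s\ge0$ with $2^s\alpha<a$ in decreasing order. For each, $\lceil2^s\alpha/b(2^s\alpha)\rceil$ releases with $\alpha'=2^s\alpha$ reduce the gap from at most $2^{s+1}\alpha$ to at most $2^s\alpha$.

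After these $J(\alpha)$ releases, everyone has at most $\alpha-D<0$. By transitivity this profile is at least as good as $n*0$, which contradicts weak Pareto. ∎

No concave generalized utilitarian rule comes near this bound. Applied to $\sum_i g(u_i)$, $\mathrm{MNA}(\alpha,\beta)$ forces the slope of $g$ to fall by a factor of at least $(n-1)\beta/\alpha$ over every interval of length $\alpha+\beta$. For large $n$ the slope therefore tends to zero, and aggregation fails for every $\delta>0$. The remedy is to let marginal weights fall only inside a window of bounded length, and to let the profile determine where the window lies.

**The capped Kolm–Pollak ordering.** Take $k>0$ and $\Lambda>1$. Put $\ell=(\ln\Lambda)/k$ and $g(x)=-e^{-kx}/k$. For $\theta\in\mathbb R$, let $g_\theta$ equal $g$ on $[\theta,\theta+\ell]$ and follow the tangent lines at the two endpoints outside this interval. The ordering is represented by

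$$V(u)=\min_{\theta\in\mathbb R}\sum_{i\in N}g_\theta(u_i).$$

The derivative of the sum with respect to $\theta$ is

$$ke^{-k(\theta+\ell)}\Big[\Lambda\sum_i(\theta-u_i)^+-\sum_i(u_i-\theta-\ell)^+\Big].$$

The bracket is continuous and nondecreasing in $\theta$, and it runs from $-\infty$ to $+\infty$. Hence the minimum exists, and the minimizers are exactly the solutions of

$$\Lambda\sum_i(\theta-u_i)^+=\sum_i(u_i-\theta-\ell)^+.\tag{2}$$

Equation (2) resembles the equation defining an expectile (Newey and Powell 1987). At a solution the two linear tails cancel, which gives a simple interpretation. Imagine levelling the top and raising the bottom by transfers that deliver one unit for every $\Lambda$ units taken, until the range is at most $\ell$. Then $V(u)$ is the ordinary Kolm–Pollak value of the result.

**Proposition 2.** *A capped Kolm–Pollak ordering is standard and is invariant to adding a common constant to all well-being levels. Moreover:*

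*(i) $v\succcurlyeq u$ whenever $\sum_i(v_i-u_i)^+\ge\Lambda\sum_i(u_i-v_i)^+$. In particular, $\mathrm A(m,\gamma,\delta)$ holds if $m\gamma\ge\Lambda\delta$.*

*(ii) $\mathrm{MNA}(\alpha,\beta)$ holds on $\mathbb R^n$ if*

$$(n-1)\beta\le\frac{\min\{e^{k\alpha},\Lambda\}-1}{k}.\tag{3}$$

Proof. The function $V$ is symmetric, finite, and concave, hence continuous. Invariance follows from $g_{\theta+t}(x+t)=e^{-kt}g_\theta(x)$. If $\theta$ is a minimizer for $v$, then

$$V(v)-V(u)\ge\sum_h[g_\theta(v_h)-g_\theta(u_h)].\tag{4}$$

The function $g_\theta$ is concave, with slopes between $s=e^{-k(\theta+\ell)}$ and $\Lambda s$. So (4) gives strong Pareto, Pigou–Dalton transfer, and (i).

For (ii), let $u,v,i,M$ be as in $\mathrm{MNA}(\alpha,\beta)$, and put $\alpha^*=\min\{\alpha,\ell\}$. Note that $u_i\le v_{[1]}$. I claim that $v$ has a minimizer $\theta$ with

$$v_{[n]}\ge\theta+\ell\qquad\text{and}\qquad u_i\le\theta+\ell-\alpha^*.\tag{5}$$

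If $v_{[n]}-v_{[1]}\le\ell$, take $\theta=v_{[n]}-\ell$. Both sides of (2) vanish for $v$, and $u_i\le v_i-\alpha\le\theta+\ell-\alpha$. If $v_{[n]}-v_{[1]}>\ell$, take any minimizer. The two sides of (2) cannot both vanish, so both are positive. Thus $v_{[n]}>\theta+\ell$ and $u_i\le v_{[1]}<\theta$. This proves (5).

Each $j\in M$ ends at $v_{[n]}\ge\theta+\ell$, so her term in (4) is at least $-s\beta$. By (5) and concavity, the term of person $i$ is at least

$$g_\theta(u_i+\alpha^*)-g_\theta(u_i)\ge g(\theta+\ell)-g(\theta+\ell-\alpha^*)=s\,\frac{e^{k\alpha^*}-1}{k}.$$

Since $e^{k\alpha^*}=\min\{e^{k\alpha},\Lambda\}$, (3) and (4) give $V(v)\ge V(u)$. ∎

For example, let $n=10^{10}$ and $\beta=\alpha/100$. Condition (3) holds with $k\alpha=21.5$ and $\Lambda=e^{21.5}\approx2.2\times10^9$. At any level of well-being, a gain $\alpha$ of a worst-off person then outweighs a loss $\beta$ of all the best-off. Yet a gain $\gamma$ of any half of the population outweighs a loss $2\gamma$ of any one person.

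The main result is that this two-parameter family matches the bound for all admissible quasi-orderings.

**Proposition 3.** *Let $b$ be a regular tolerance function with maximum $B$, and put*

$$\kappa_n=\sup_{\alpha:\ b(\alpha)>0}\ \frac1\alpha\ln\frac{n\,b(\alpha)}{\alpha}.$$

*Then*

$$\frac{\lambda\gamma}{2B}\le\liminf_{n\to\infty}\kappa_n\delta_n^*(b)\le\limsup_{n\to\infty}\kappa_n\delta_n^*(b)<\infty .$$

*If $b$ is flat, then $\kappa_n\delta_n^*(b)\to\lambda\gamma/B$. In both cases the lower bound is achieved by capped Kolm–Pollak orderings.*

Proof. Let $a$ and $p$ be as in the definition of regularity. Since $b(\alpha)/\alpha\to0$ as $\alpha\to0$, $\kappa_n$ is finite. Also $\kappa_n\ge a^{-1}\ln(nB/a)\to\infty$.

*Lower bound.* Fix $t>1$, and put $k=t\kappa_n$ and $\Lambda=1+nBk$. By Proposition 2, the capped ordering satisfies $\mathrm A(m_n,\gamma,m_n\gamma/\Lambda)$, and $\kappa_nm_n\gamma/\Lambda\to\lambda\gamma/(tB)$. It satisfies minimal non-aggregation with tolerance $b$ provided that

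$$\frac{nb(\alpha)}{\alpha}\le\frac{e^{k\alpha}-1}{k\alpha}\quad\text{for all }\alpha>0.\tag{6}$$

The left side is at most $e^{\kappa_n\alpha}=e^{k\alpha/t}$. Since $(e^x-1)/x\ge e^{x/2}$ for $x>0$, (6) holds with $t=2$.

Now let $b$ be flat and let $t>1$ be arbitrary. Choose $x_0>0$ such that $(e^x-1)/x\ge e^{x/t}$ for $x\ge x_0$. Then (6) holds when $k\alpha\ge x_0$. Choose $q$ with $2^{q-1}\ge e^{2x_0}$. For large $n$, $b(\alpha)/\alpha^q$ is nondecreasing on $(0,2x_0/k]$. So $k\alpha<x_0$ implies

$$\frac{nb(\alpha)}{\alpha}\le2^{1-q}\,\frac{nb(2\alpha)}{2\alpha}\le2^{1-q}e^{2\kappa_n\alpha}\le1,$$

and (6) holds again. Letting $t\downarrow1$ gives $\liminf\kappa_n\delta_n^*\ge\lambda\gamma/B$.

*Upper bound.* For $\alpha\le a$ with $b(\alpha)>0$, regularity gives $2^s\alpha/b(2^s\alpha)\le2^{-s(p-1)}\alpha/b(\alpha)$ whenever $2^s\alpha\le a$. All these ratios exceed one. Summing a geometric series, we obtain a constant $C>1$, independent of $\alpha$, with

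$$J(\alpha)+1\le C\alpha/b(\alpha).\tag{7}$$

Fix $\varepsilon\in(0,1-\lambda)$ and take $K=\lfloor\varepsilon n\rfloor$. Then $\gamma_n'=m_n\gamma/(n-K)\to\lambda\gamma/(1-\varepsilon)$. Suppose that $t>1$ and $a'\in(0,a/t]$ satisfy

$$\frac{b(t\alpha)}{t\alpha}\ge\frac C\varepsilon\cdot\frac{b(\alpha)}{\alpha}\quad\text{for all }\alpha\le a'.\tag{8}$$

I bound the supremum defining $\kappa_n$ separately on the two sides of $a'$.

First, let $\alpha\le a'$ and $b(\alpha)>0$. By (7) and (8), $(K+1)/(J(t\alpha)+1)\ge nb(\alpha)/\alpha$. Proposition 1, applied at $t\alpha$, gives

$$\delta_n^*\cdot\frac1\alpha\ln\frac{nb(\alpha)}\alpha\le\frac{t\gamma_n'}{B}.$$

Second, put $a_0=\inf\{\alpha>a':b(\alpha)>0\}$. The remaining terms of the supremum are at most $(\ln n)/a_0$. The function $b$ is positive at the fixed point $\min\{ta_0,a\}$, and Proposition 1 applied there gives

$$\delta_n^*\cdot\frac{\ln n}{a_0}\le(1+o(1))\frac{t\gamma_n'}{B}.$$

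Together these yield $\limsup\kappa_n\delta_n^*\le t\lambda\gamma/((1-\varepsilon)B)$.

For regular $b$, (8) holds with $t^{p-1}=C/\varepsilon$ and $a'=a/t$, so the upper limit is finite. For flat $b$, (8) holds for every $t>1$ once $a'$ is small enough. Letting $t\downarrow1$ and $\varepsilon\downarrow0$ completes the proof. ∎

The following table illustrates the result. In each row, $b$ equals $B$ from $a$ onward.

| Tolerance for $\alpha<a$ | Largest loss that can be outweighed |
|---|---|
| $b(\alpha)=0$ (the single condition $\mathrm{MNA}(a,B)$) | $\delta_n^*\sim\lambda\gamma a/(B\ln n)$ |
| $b(\alpha)=e^{-1/\alpha}$, with $a\le1/2$ and $B=e^{-1/a}$ | $\delta_n^*\sim4\lambda\gamma/(B\ln^2n)$ |
| $b(\alpha)=B(\alpha/a)^p$, with $p>1$ | $\delta_n^*$ is of order $n^{-1/(p-1)}$ |

Thus the rate is governed by the protection given to the *smallest* claims.

I now turn to strong non-aggregation, which also protects people who are not the worst off. Here the limit of aggregation can be found exactly for every population size.

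**The modified geometric Gini ordering.** For $c\in(0,1)$ and $i<n$, put $c_i=\max\{c,1/(n-i)\}$. Define

$$T_1=1,\qquad T_{i+1}=\frac{T_i}{1+c_i},\qquad w_i=c_iT_{i+1},\qquad w_n=T_n,$$

so that $T_i=\sum_{j\ge i}w_j$. The ordering is represented by $G_c(u)=\sum_iw_iu_{[i]}$.

For $i\le n-1/c$ the weights are the geometric Gini weights $w_i=c(1+c)^{-i}$. The remaining ranks at the top share the rest equally.

**Proposition 4.** *Fix $n$ and $\alpha>\beta>0$, and put $c=\beta/\alpha$.*

*(i) The ordering $G_c$ is standard. It satisfies $\mathrm{SNA}(\alpha',\beta')$ and $\mathrm{MNA}(\alpha',\beta')$ whenever $\beta'\le c\alpha'$.*

*(ii) Let $1\le m<n$ and $\gamma,\delta>0$. Some admissible quasi-ordering satisfies both $\mathrm{SNA}(\alpha,\beta)$ and $\mathrm A(m,\gamma,\delta)$ if and only if $\gamma T_{n-m+1}\ge\delta w_1$, and then $G_c$ does. For $m\ge1/c$, this condition is*

$$\gamma/\delta\ge c(1+c)^{n-m-1}.\tag{9}$$

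*(iii) Let an admissible quasi-ordering satisfy $\mathrm{SNA}(\alpha,\beta)$ and every $\mathrm A(m,\gamma,\delta)$ permitted by (ii). Then $G_c(v)>G_c(u)$ implies $v\succ u$. If the quasi-ordering is continuous, it is represented by $G_c$.*

Proof. (i) We have $w_{n-1}=w_n$. For $i\le n-2$, the ratio $w_i/w_{i+1}=c_i(1+c_{i+1})/c_{i+1}$ equals either $1+c$ or $c_i(n-i)$, and both are at least one. So the weights are positive and nonincreasing, and $G_c$ is the minimum of the weighted sum over all assignments of weights to persons. Hence it is standard. Labelling persons in increasing order of $v$, we get

$$G_c(v)-G_c(u)\ge\sum_hw_h(v_h-u_h).\tag{10}$$

In either non-aggregation condition, the labels can be chosen so that the beneficiary $i$ precedes every member of $M$. The right side of (10) is then at least $w_i\alpha'-T_{i+1}\beta'\ge0$.

(ii) Under the premises of $\mathrm A(m,\gamma,\delta)$, the right side of (10) is at least $\gamma T_{n-m+1}-\delta w_1$. This proves sufficiency.

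For necessity, consider profiles with $x_1\le\dots\le x_n$ and gaps $d_i=x_{i+1}-x_i$. When $d_i>(1+c_i)\alpha$, *move $i$* raises person $i$ by $\alpha$ and lowers each of $i+1,\dots,n$ by $c_i\alpha$. This is a weak improvement, by $\mathrm{SNA}(\alpha,\beta)$ if $c_i=c$ and by $n-i$ Pigou–Dalton transfers otherwise. It preserves the order of the persons and the value of $G_c$. It lowers $d_i$ by $(1+c_i)\alpha$, raises $d_{i-1}$ if $i>1$, and changes no other gap.

Suppose that $\gamma T_{n-m+1}<\delta w_1$. Starting from $n*0$, apply aggregation $t$ times, with person 1 losing $\delta$ and the last $m$ persons gaining $\gamma$. Then, for $i=n-1,\dots,1$, make move $i$ as often as possible. All gaps are now at most $2\alpha$. So nobody has more than

$$t(\gamma T_{n-m+1}-\delta w_1)+2n\alpha,$$

which is negative for large $t$. This contradicts weak Pareto. If $m\ge1/c$, then $c_i=c$ for all $i\le n-m$, which gives (9).

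(iii) I first show that $y\succcurlyeq x$ whenever, under some labelling, $x_1\le\dots\le x_n$, $y_1<\dots<y_n$, and $G_c(x)=G_c(y)$.

Start from $x$ and do the following for $i=n-1,\dots,1$. Apply $\mathrm A(n-i,\gamma,\delta)$ with $\gamma T_{i+1}=\delta w_1$, letting person 1 lose and persons $i+1,\dots,n$ gain. This preserves $G_c$, raises $d_i$ by any positive amount we wish, and changes no other gap except that it raises $d_1$. Choose the amount so that $d_i$ exceeds $y_{i+1}-y_i$ by a positive integer multiple of $(1+c_i)\alpha$. Then repeat move $i$ until $d_i=y_{i+1}-y_i$.

Later stages leave $d_i$ unchanged. The final profile has the same gaps and the same value of $G_c$ as $y$, so it equals $y$.

Next suppose that $x$ and $v$ are nondecreasing under a common labelling and $G_c(v)>G_c(x)$. Subtract $G_c(v)-G_c(x)$ from every coordinate of $v$, and add a small strictly increasing vector with weighted sum zero. This gives a profile $y$ as above with $y_h<v_h$ for all $h$. Hence $v\succ y\succcurlyeq x$.

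For arbitrary $u,v$ with $G_c(v)>G_c(u)$, choose $e$ strictly between these values. A constant profile is nondecreasing under every labelling, so $v\succ n*e\succ u$. Finally, if $G_c(v)=G_c(u)$, then $v+n*\varepsilon\succ u$ and $u+n*\varepsilon\succ v$ for all $\varepsilon>0$. Continuity then gives $v\sim u$. ∎

Sakamoto (2025, Proposition 5) shows that rank discounting violates ratio aggregation. Proposition 4 shows that every admissible rule satisfying his strong non-aggregation has this defect, at least as severely as $G_c$. The exponent in (9) counts the people who are *unaffected*. With $\beta=\alpha/100$ as in the earlier example, 1,852 unaffected people force $\gamma/\delta>10^6$, even if billions gain. Part (iii) also derives geometric rank weights without assuming completeness, separability, or any invariance.

The last result leaves the choice of tiny losses free, as the axioms in the literature do.

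**Proposition 5.** *Let $0<\delta_n<\gamma$ for all $n$. For each axiom in the table, the following are equivalent:*

*(a) some admissible quasi-ordering satisfies the axiom and ratio aggregation with losses $(\delta_n)$;*

*(b) the condition in the table holds;*

*(c) some standard ordering satisfies the axiom and ratio aggregation with losses $(\delta_n)$.*

| | Axiom | Condition |
|---|---|---|
| 1 | Minimal non-aggregation, either at all thresholds or threshold-free | $\delta_n\ln n\to0$ |
| 2 | Strong non-aggregation at all thresholds | $n^r\delta_n\to0$ for every $r>0$ |
| 3 | Strong non-aggregation | $\limsup\delta_n^{1/n}<1$ |

Proof. Clearly (c) implies (a). For each row, I show that (a) implies (b) and that (b) implies (c).

*Row 1.* Assume (a) for the weaker axiom, which has thresholds. Taking $(\theta_p,\theta_r,\alpha)=(2,3,1)$ makes release $(1,3,\beta)$ available for some $\beta>0$. For $\eta\in(0,1/3)$, taking $(1-2\eta,1-\eta,\eta)$ makes release $(1-3\eta,1-\eta,\beta')$ available for some $\beta'>0$. Put $J=\lceil(3+\gamma)/\beta'\rceil$, and suppose that

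$$\frac{\delta_n\beta}{\gamma}\ln\frac{n-m_n+1}{J+1}\ge3\eta .$$

The Lemma, with $K=n-m_n$, gives $\langle J,1-3\eta,y\rangle\succcurlyeq n*1$ with $y\le3+\gamma$. After $J$ releases of the second kind, everyone has at most $1-\eta$, which contradicts weak Pareto. Hence $\limsup\delta_n\ln n\le3\eta\gamma/\beta$. Since $\beta$ does not depend on $\eta$, (b) follows.

Assume (b). Use the capped Kolm–Pollak ordering with $\Lambda_n=m_n\gamma/\delta_n>1$ and $k_n=(\Lambda_n-1)/n$. It satisfies ratio aggregation, and $k_n/\ln n\to\infty$. For each $\alpha>0$, the positive numbers $(e^{k_n\alpha}-1)/(nk_n)\ge\alpha e^{k_n\alpha/2}/n$ tend to infinity. Therefore

$$\beta=\min\Big\{\frac\alpha2,\ 1,\ \inf_n\frac{e^{k_n\alpha}-1}{nk_n}\Big\}$$

is positive. It satisfies (3) for every $n$, so the threshold-free axiom holds.

*Row 2.* Assume (a) and fix an integer $r\ge2$. For $s=1,\dots,r$, choose $\beta_s\in(0,1)$ such that $\mathrm{SNA}(1,\beta_s)$ holds between $4s-3$ and $4s-1$. For large $n$, form groups $0,\dots,r-1$ of size $q=\lfloor(n-m_n)/r\rfloor$, and let the remaining persons form group $r$. Everyone in group $s$ will have a common level $x_s$.

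Put $\omega_r=1$, $\omega_{s-1}=q\beta_s\omega_s$, and $P=\sum_{s=0}^r\omega_sx_s$. Start with $x_s=4s+1$ for $s\ge1$ and $x_0=-2\sum_{s\ge1}\omega_s/\omega_0$. Suppose that $\delta_n>\gamma q/\omega_0$, and repeat the following round.

1. One member of group 0 loses $\delta_n$, all of group $r$ gain $\gamma$, and group 0 is equalized. This lowers $P$ by the positive constant $\omega_0\delta_n/q-\gamma$.
2. As long as $x_s>4s$ for some $s\ge1$, take the smallest such $s$. One member of group $s-1$ gains 1, all of group $s$ lose $\beta_s$, and group $s-1$ is equalized. This preserves $P$.

Throughout, $x_s\ge4s-1$ for $s\ge1$ and $P$ never rises, so $x_0\le0$. In step 2 the beneficiary therefore ends at or below $4s-3$, while the losers end above $4s-1$. So every operation is a weak improvement. Step 2 terminates, because within it group $r$ is never raised and so is lowered only finitely often. The same then follows for group $r-1$, and so on.

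After each round, $x_s\le4s$ for all $s\ge1$. Moreover $x_0\to-\infty$, because $P\to-\infty$. Eventually everyone is below her initial level, which contradicts weak Pareto. Thus $\delta_n\le\gamma/(q^{r-1}\beta_1\cdots\beta_r)=O(n^{1-r})$. As $r$ is arbitrary, (b) follows.

Assume (b). Let $F:\mathbb R\to(0,1)$ be continuous and strictly increasing, and put $\Lambda_n=m_n\gamma/\delta_n$. Rank profiles by $\sum_i\phi_n(u_i)$, where $\phi_n'(x)=\Lambda_n^{-F(x)}$. This ordering is standard. Its slopes lie between $1/\Lambda_n$ and $1$, so it satisfies ratio aggregation. It satisfies $\mathrm{SNA}(\alpha,\beta)$ between $\theta_p$ and $\theta_r$ whenever

$$\beta/\alpha\le\inf_n\Lambda_n^{F(\theta_r)-F(\theta_p)}/n,$$

and (b) makes this infimum positive.

*Row 3.* Condition (9), applied to any one pair $(\alpha,\beta)$, shows that (a) implies (b).

Assume (b). Choose $c_0\in(0,1)$ and $n_0\ge3$ such that $\delta_n\le\lambda\gamma(1+c_0)^{-n}$ for $n>n_0$, and put $c=\min\{c_0,1/n_0\}$. By Proposition 4(i), $G_c$ is standard and satisfies strong non-aggregation. For $n\le n_0$ it is the average, which satisfies $\mathrm A(m_n,\gamma,\delta_n)$ because $\delta_n<\gamma$. For $n>n_0$,

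$$T_{n-m_n+1}\ge(1+c)^{-n}\prod_{i=1}^{n-m_n}\frac{n-i}{n-i+1}\ge\lambda(1+c)^{-n}\ge\frac{\delta_nw_1}{\gamma},$$

so Proposition 4(ii) gives ratio aggregation. ∎

A constant sequence meets none of the three conditions. Hence ratio aggregation in Sakamoto's original form is incompatible with non-aggregation at all levels, even for the minimal axiom and without replication invariance. The proof of Row 1 shows more: two suitably placed pairs of thresholds already force $\delta_n=O(1/\ln n)$. This complements the impossibility result of Fleurbaey and Tungodden, which uses replication invariance but a weaker aggregation axiom. Row 1 also shows that the incompatibility is slight, since $\delta_n$ may be of order $1/(\ln n\cdot\ln\ln n)$.

# 4. Concluding Remarks

Removing the poverty line from the non-aggregation principle always costs some aggregation, but the cost varies enormously. Protecting the worst-off against the best-off can cost as little as a logarithmic factor. For every regular tolerance function, the capped Kolm–Pollak orderings pay no more than necessary, up to a constant factor. Protecting everyone against all who are better off costs an exponential factor, and the only continuous admissible rule that aggregates as much as possible is then a modified geometric Gini.

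Three limitations remain.

First, the parameters of the capped orderings must vary with population size, and the orderings are not separable. Their aggregation guarantee compares total gains with total losses at a ratio $\Lambda$ that grows faster than $n$. It is therefore useful when the losers are few. It gives little when a fixed share of society loses.

Second, Proposition 3 determines the asymptotic constant only for flat tolerance functions, and the rate only for regular ones. Propositions 1 and 2 still give bounds for other functions, but I have not shown that they match. The exact constant for power functions is also open.

Finally, Proposition 4 singles out one ordering, whereas Proposition 3 shows only that the capped orderings are among those with the best rate. An axiomatic characterization of this class is left for future work.
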